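# The Minimax Cost of Reinforcement Learning under Knightian Volatility Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent controls a system driven by $G$-Brownian motion for $K$ episodes of fixed length. It knows the reward and observes the state continuously. The drift is linear in unknown parameters, and the volatility and the ambiguity set depend on $p$ further unknown parameters. We prove that an entropy-regularized learner has regret $O(K^{\alpha}\log^2K)$ against the robust value, however the volatility adapts to its actions. For bounded Lipschitz systems with general compact ambiguity sets, $\alpha=\max\{1/2,\,1-1/p\}$. With twice differentiable dependence on the parameters, $\alpha=\max\{1/2,\,1-2/p\}$, both for such systems under interval ambiguity and for concave linear-quadratic (LQ) problems. For every $p$, each class contains a family on which no learner has a smaller exponent. Without ambiguity the LQ exponent is $1/2$. With any nontrivial volatility interval, there is an LQ family with known drift and $p+2$ states on which every learner needs $2^p$ episodes to reach a fixed average accuracy.

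## I. Introduction

Entropy regularization has become a standard model of exploration in continuous-time reinforcement learning (RL) since the work of Wang, Zariphopoulou and Zhou [2]. Li, Fei and Fei [1] carried this model to Peng's $G$-expectation [3], under which the volatility may move arbitrarily within an ambiguity set. They obtained a Gibbs policy, which is Gaussian in the LQ case, and an exploration cost that does not depend on the ambiguity.

That cost is the loss from randomizing when the model is known. The design of a learning algorithm is left open in [1]. So is the question behind it: can an agent that does not know the model earn the robust value, and does Knightian uncertainty make this harder?

For a single probability model, regret bounds are available for LQ and linear-convex systems [4]–[6] and for discretized nonlinear diffusions [7], [8]. Policy gradients for continuous-time robust control are analyzed in [9], where the algorithm itself updates the adversary. When nature chooses the volatility, three new difficulties arise.

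1. The model cannot be identified. If nature always uses the lower volatility, the upper volatility has no effect on the data.
2. Quadratic variation supplies inequalities instead of equations. Nature may refute the model in use while remaining consistent with almost every other model.
3. In the nonlinear case the value function need not be smooth, so Itô's formula does not convert model error into lost reward.

We overcome these difficulties for finite-horizon episodes with known reward, continuous observation and linearly parametrized drift. Let $p$ be the number of unknown parameters in the volatility and the ambiguity set. Up to a factor $\log^2K$, our results are as follows.

- For bounded Lipschitz systems, sampling a model from a Gibbs distribution gives regret $K^{\max\{1/2,1-1/p\}}$. No ellipticity or smoothness of the value function is needed. Under interval ambiguity and $C^2$ parametrization, the regret is $K^{\max\{1/2,1-2/p\}}$ (Theorem 1).
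- For concave LQ problems with $C^2$ parametrization, the regret is $K^{\max\{1/2,1-2/p\}}$. Without ambiguity it is $K^{1/2}$ for every $p$ (Theorem 2).
- Each exponent is optimal in the worst case over its class (Theorem 3 and Proposition 2). The LQ lower bound holds for every nontrivial volatility interval. It uses a known drift and a volatility that is a fixed function of the state.

Thus ambiguity leaves the worst-case LQ exponent unchanged for $p\le4$, which includes the finite-horizon concave version of the scalar model in [1]. It raises the exponent for every $p\ge5$, and the exponent tends to one.

The closest earlier work is in discrete time. Regret against a maximin value was studied by Lim, Xu and Mannor [10], Tian et al. [11], Kosoy [12], and Appel and Kosoy [13]. The last paper obtains square-root regret for tabular problems and for bandits whose ambiguity sets are defined by linear equations. Its general upper and lower bounds do not match. Tsiamis et al. [14] showed that an unknown, poorly controllable drift can make linear control exponentially hard, whereas our hard systems have known drift. To our knowledge, minimax regret under $G$-expectation has not been determined before.

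Several ingredients are borrowed. Weighting models by their value comes from optimistic posterior sampling [15], [16]. Definition 1 is a one-sided, scale-sensitive star number [17]. Lemma 2 uses the leave-one-out argument of [18], and Lemma 3 adapts Dudley's argument for convex bodies [19]. Lemma 4 uses Krasovskii–Subbotin extremal aiming [20], and the drift estimate follows the method of [21]. That a helpful adversary can make inference harder is known from semi-random models [22].

Section II gives the model and the learner. Section III proves the nonlinear regret bounds, and Section IV treats the LQ case. Section V proves the lower bounds. Section VI concludes.

## II. Basic Model

### A. Preliminaries on Sublinear Expectations

Vectors and matrices carry the Euclidean (Frobenius) norm. Let $\Gamma$ be a compact set of $\ell\times\ell$ matrices. A *scenario* consists of a filtered probability space, an $\ell$-dimensional Brownian motion $W$, and a progressively measurable process $\gamma$ with values in $\Gamma$. Put $dB_t=\gamma_t\,dW_t$.

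The supremum of expectations over scenarios is the $G$-expectation, under which $B$ is a $G$-Brownian motion [23]. We write $\mathcal E$ for the corresponding infimum and $E$ for expectation in one scenario.

Each random draw of the agent is independent of everything before it, and enters the filtration when it is made. Nature may therefore react to the current action and to the whole past.

The ambiguity is of *interval* type if $\Gamma=\{cI:\underline\sigma\le c\le\overline\sigma\}$. It is *componentwise* if $\Gamma$ consists of the diagonal matrices with entries in $[\underline\sigma,\overline\sigma]$.

### B. Episodic RL under Knightian Uncertainty

A *model* is a pair $M=(\beta,\theta)$ in a known family
$$\mathcal M\subset\{\beta\in\mathbb R^{p_0}:|\beta|\le L\}\times\{\theta\in\mathbb R^p:|\theta|\le1\}.$$
Its ambiguity set is $\Gamma_\theta$. In each episode the state $X_t\in\mathbb R^d$ and the action $u_t\in U\subset\mathbb R^m$ satisfy
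$$dX_t=\Phi(t,X_t,u_t)\beta\,dt+\sigma_\theta(t,X_t,u_t)\,dB_t,\qquad X_0=x_0,\quad 0\le t\le1. \tag{1}$$
The reward is $R=\int_0^1r(t,X_t,u_t)\,dt+g(X_1)$. Only the true model $M^*=(\beta^*,\theta^*)$ is unknown.

The agent observes $X$, and hence $a_t=d\langle X\rangle_t/dt$. This density and the stochastic integrals used by our learner can be computed pathwise [24].

All coefficients are defined for $|\theta|<2$ and are càdlàg in $t$. We consider three classes.

**(N) Nonlinear systems.** The set $U$ is compact. The maps $\Phi$ and $\sigma_\theta$ are bounded by $L$ and $L$-Lipschitz in $(x,u,\theta)$. The sets $\Gamma_\theta$ are bounded by $L$ and $L$-Lipschitz in the Hausdorff distance. Each $f\in\{r(t,\cdot,\cdot),g\}$ is bounded by $L$ at $x=0$ and satisfies
$$|f(x,u)-f(y,u')|\le L(1+|x|+|y|)(|x-y|+|u-u'|).$$

**(I) Interval ambiguity.** Condition (N) holds, and the ambiguity is of interval type with $1/L\le\underline\sigma_\theta\le\overline\sigma_\theta\le L$. The first two $\theta$-derivatives of $\underline\sigma_\theta$, $\overline\sigma_\theta$ and $\Sigma_\theta=(\sigma_\theta\sigma_\theta^\top)^{1/2}$ exist and are bounded by $L$.

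**(LQ) Concave LQ problems.** Here $U=\mathbb R^m$, and $\Phi,\sigma_\theta$ are time-independent linear functions of $\xi=(1,x,u)$. We have $\overline\sigma_\theta I\in\Gamma_\theta$, and $\gamma\gamma^\top\preceq\overline\sigma_\theta^2I$ for all $\gamma\in\Gamma_\theta$. The coefficients of $\Phi$ and $\sigma_\theta$, the number $\overline\sigma_\theta$, and their first two $\theta$-derivatives are bounded by $L$. Finally, $r=e^{-\rho t}r_0(x,u)$, where $r_0+|u|^2/L$ and $g$ are concave polynomials of degree at most two.

A *policy* fixes an integer $n$, as large as it likes. At each time $j/n$ it draws an action from a distribution depending measurably on its observations, and holds it until $(j+1)/n$. Under (LQ) it may instead choose a feedback that is Lipschitz in the state and bounded at the origin, and we require $E\int_0^1|u_t|^2dt<\infty$. The *robust value* is
$$V(M)=\sup_\pi\mathcal E[R].$$

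A *learner* chooses a policy for each episode using the earlier episodes. One scenario governs all $K$ episodes. The *regret* of a learner and the *minimax regret* are
$$\mathcal C_K=KV(M^*)-\mathcal E\Big[\sum_{k=1}^KR_k\Big],\qquad \mathcal C_K^*=\inf_{\text{learners}}\ \sup_{M^*\in\mathcal M}\mathcal C_K.$$
Constants $C$ depend only on $L$, $x_0$, the dimensions and the reward.

### C. Entropy Regularization

After each episode the learner computes a *test* $Z(\theta)\ge0$, which measures how far the observed $a_t$ lies from what $\theta$ permits. The tests are specified in Sections III and IV. Let $\mathcal Z$ be the set of all tests that can occur, over all paths and models.

Put $\nu_t=1$ under (N) and $\nu_t=|\xi_t|$ under (LQ). Then $\varphi_t=\Phi(t,X_t,u_t)/\nu_t$ is bounded, and $|a_t|/\nu_t^2\le c_1$ for a constant $c_1\ge1$. The drift error along an episode is
$$D(\beta)^2=\int_0^1|\varphi_t(\beta-\beta^*)|^2dt.$$

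**Definition 1.** Points $\theta_1,\dots,\theta_n$ of the unit ball are *$\delta$-independent* if for each $i$ some $Z_i\in\mathcal Z$ satisfies $Z_i(\theta_i)\ge\delta$ and $Z_i(\theta_j)\le1/K$ for all $j\ne i$. Let $N(\delta)$ be the largest such $n$.

We will verify the following properties for all large $K$.

- **(P1)** $V$ is bounded. The tests are uniformly bounded and uniformly Lipschitz, and the test of an episode vanishes at $\theta^*$.
- **(P2)** There is a constant $C_0$ such that, for each $M=(\beta,\theta)\in\mathcal M$ and $\varepsilon>0$, some policy $\pi(M,\varepsilon)$ satisfies, in every true model and scenario,
$$V(M)-E[R]\le C_0\varepsilon+\frac{C_0}{\varepsilon}E\big[D(\beta)^2+Z(\theta)^2\big]. \tag{2}$$
- **(P3)** For some $s\ge2$, we have $N(\delta)\le C\delta^{-s}$ whenever $\delta\ge K^{-1/2}$.

Fix a $K^{-2}$-net $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le C\log K$. Set
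$$\eta=K^{-1/s},\qquad\lambda=K\eta,\qquad b=4c_1\log(2|\mathcal N|K^2),\qquad\mathcal D=\{2^j\eta:j\ge0\}.$$
We also regard tests as functions of $M$. For a probability $\mu$ on $\mathcal N$, define
$$h_\delta(M)=\inf\{\mu(Z>1/K):Z\in\mathcal Z,\ Z(M)\ge\delta\},\qquad\inf\emptyset=\infty.$$
This is the least mass that nature must refute in order to refute $M$ by a margin $\delta$. Let $\varepsilon_\mu(M)$ be the smallest $\varepsilon\in\mathcal D$ such that
$$\lambda\varepsilon\,h_\delta(M)\ge4C_0\delta^2\quad\text{for all }\delta\in\mathcal D\text{ with }\delta\ge\varepsilon. \tag{3}$$
Since the tests are bounded, $\eta\le\varepsilon_\mu\le C$.

**The Gibbs learner.** Start with $S_1=\mathcal N$. In episode $k$:

1. Draw $M_k=(\beta_k,\theta_k)$ from
$$\mu_k(M)\propto e^{kV(M)/\lambda}\,\mathbf 1\{M\in S_k\}.$$
This distribution maximizes $\sum_M\mu(M)V(M)+(\lambda/k)\mathcal H(\mu)$ over probabilities on $S_k$, where $\mathcal H$ is Shannon entropy.
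2. Run $\pi(M_k,\varepsilon_k)$ with $\varepsilon_k=\varepsilon_{\mu_k}(M_k)$.
3. Compute the test $Z_k$ and the least-squares loss
$$J_k(\beta)=\sum_{\text{episodes }1,\dots,k}\ \int_0^1\Big(|\varphi_t\beta|^2dt-2\,\varphi_t\beta\cdot\frac{dX_t}{\nu_t}\Big).$$
4. Obtain $S_{k+1}$ from $S_k$ by discarding the models with $Z_k(\theta)>1/K$ or $J_k(\beta)>\min_{\mathcal N}J_k+3b$. If none remains, put $S_{k+1}=\mathcal N$.

## III. Regret of the Gibbs Learner

### A. A General Bound

Let $M^\circ=(\beta^\circ,\theta^\circ)\in\mathcal N$ lie within $K^{-2}$ of $M^*$. Write $D_k$ for $D(\beta_k)$ in episode $k$.

**Lemma 1.** Assume (P1), and let $K$ be large. In every scenario, with probability at least $1-K^{-2}$, the model $M^\circ$ is never discarded and $\sum_kD_k^2\le C\log^2K$.

The proof is given in Appendix A. The next lemma explains the role of randomization: a sampled model can rarely be refuted without refuting many others.

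**Lemma 2.** For every probability $\mu$ on $\mathcal N$ and every $t>0$,
$$\mu(h_\delta<t)\le4tN(\delta).$$

*Proof.* Let $n=\lfloor1/(2t)\rfloor$, and draw $M^0,\dots,M^n$ independently from $\mu$. Call $i$ isolated if some $Z\in\mathcal Z$ has $Z(M^i)\ge\delta$ and $Z(M^j)\le1/K$ for all $j\ne i$. The isolated points are $\delta$-independent. By symmetry, index $0$ is isolated with probability at most $N(\delta)/(n+1)\le2tN(\delta)$.

If $h_\delta(M^0)<t$, choose $Z$ with $Z(M^0)\ge\delta$ and $\mu(Z>1/K)<t$. Given $M^0$, this test isolates index $0$ with probability at least $1-nt\ge1/2$. Hence $\frac12\mu(h_\delta<t)\le2tN(\delta)$. ∎

**Proposition 1.** Under (P1)–(P3), the Gibbs learner satisfies
$$\mathcal C_K\le CK^{1-1/s}\log^2K$$
for every $K\ge2$ and every $M^*\in\mathcal M$.

*Proof.* By enlarging $C$ we may assume that $K$ is large. Fix a scenario, and put
$$\overline V_k=\sum_M\mu_k(M)V(M),\qquad q_k=\mu_k(Z_k>1/K).$$

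*Step 1: the tolerance is small on average.* If $\varepsilon_\mu(M)>\varepsilon\in\mathcal D$, then (3) fails at $\varepsilon$. Only $O(\log K)$ values $\delta\in\mathcal D$ have $N(\delta)>0$. For each of them, (P3) gives
$$\delta^2N(\delta)\le C\eta^{2-s}=C\lambda\eta.$$
Lemma 2 therefore yields
$$\varepsilon\,\mu(\varepsilon_\mu>\varepsilon)\le\sum_{\delta\in\mathcal D}\frac{16C_0\delta^2N(\delta)}{\lambda}\le C\eta\log K.$$
We have $\varepsilon_\mu=\eta+\sum_{\varepsilon\in\mathcal D}\varepsilon\mathbf 1\{\varepsilon_\mu>\varepsilon\}$, and only $O(\log K)$ terms can be nonzero. Since $M_k$ has conditional law $\mu_k$,
$$E[\varepsilon_k]\le C\eta\log^2K,\qquad E[V(M_k)]=E[\overline V_k]. \tag{4}$$

*Step 2: a large test value removes mass.* Suppose $Z_k(M_k)\ge\varepsilon_k$. Choose $\delta\in\mathcal D$ with $\varepsilon_k\le\delta\le Z_k(M_k)<2\delta$. Then $q_k\ge h_\delta(M_k)$, so (3) gives $C_0Z_k(M_k)^2/\varepsilon_k\le\lambda q_k$. If instead $Z_k(M_k)<\varepsilon_k$, the same expression is at most $C_0\varepsilon_k$.

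Apply (2) conditionally on each of the finitely many values of $(S_k,M_k)$. Using (4), we get
$$E[\overline V_k-R_k]\le C\eta\log^2K+E\big[\lambda q_k+C_0D_k^2/\eta\big]. \tag{5}$$

*Step 3: the total removed mass is controlled.* Work on the event of Lemma 1, and let $\Xi_k=\sum_{M\in S_{k+1}}e^{kV(M)/\lambda}$. By Jensen's inequality,
$$\frac{\Xi_k}{\Xi_{k-1}}=\frac{\mu_k(S_{k+1})}{\sum_M\mu_k(M)e^{-V(M)/\lambda}}\le(1-q_k)e^{\overline V_k/\lambda}\le e^{\overline V_k/\lambda-q_k}.$$
Since $\Xi_0=|\mathcal N|$ and $\Xi_K\ge e^{KV(M^\circ)/\lambda}$, it follows that
$$\sum_{k=1}^K\Big(V(M^\circ)-\overline V_k+\lambda q_k+\frac{C_0D_k^2}{\eta}\Big)\le\lambda\log|\mathcal N|+\frac{C\log^2K}{\eta}. \tag{6}$$
Off this event the left side is at most $CK^2$, which contributes at most $C$ to its expectation.

*Step 4: conclusion.* Apply (2) to the policy $\pi(M^*,K^{-2})$, run in the true model $M^\circ$. By (P1), both errors are at most $CK^{-2}$. Hence $V(M^*)\le V(M^\circ)+CK^{-2}$. Summing (5) and using (6),
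$$KV(M^*)-E\sum_kR_k\le C(K\eta+\eta^{-1})\log^2K.$$
Finally, $\eta^{-1}\le K\eta$ because $s\ge2$. ∎

### B. Nonlinear Systems

The following packing estimate is the source of the exponent $1-2/p$.

**Lemma 3.** Let $x_1,\dots,x_n$ lie in a fixed bounded subset of $\mathbb R^q$, and let $0<\delta\le C$. Suppose that functions $F_i$ and vectors $w_i$ with $|w_i|\le\Lambda$ satisfy, for $i\ne j$,
$$F_i(x_j)\ge F_i(x_i)+w_i\cdot(x_j-x_i)-\tfrac\Lambda2|x_j-x_i|^2, \tag{7}$$
$$F_i(x_i)-F_i(x_j)+F_j(x_j)-F_j(x_i)\ge\delta. \tag{8}$$
Then $n\le C'\delta^{-q/2}$, where $C'$ depends only on the bounded set, $q$, $\Lambda$ and $C$.

*Proof.* Adding (7) to its counterpart with $i,j$ exchanged, and using (8), gives
$$\delta\le(w_i-w_j)\cdot(x_i-x_j)+\Lambda|x_i-x_j|^2\le\Lambda\Big|x_i-x_j+\frac{w_i-w_j}{2\Lambda}\Big|^2.$$
Thus the points $x_i+w_i/(2\Lambda)$ are bounded and $\sqrt{\delta/\Lambda}$-separated. Comparing volumes proves the claim. ∎

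Let $s_t$ be any $d\times\ell$ matrix with $s_ts_t^\top=a_t$, and put
$$\Delta_t(\theta)=\min\{|\sigma_\theta(t,X_t,u_t)\gamma O-s_t|:\gamma\in\Gamma_\theta,\ O\text{ orthogonal}\}.$$
Two choices of $s_t$ differ by an orthogonal factor on the right, so $\Delta_t$ is observable.

**Lemma 4.** Under (N), property (P2) holds with $Z(\theta)=\|\Delta_\cdot(\theta)\|_{L^2[0,1]}$.

The proof is given in Appendix B.

**Theorem 1.** For all $K\ge2$ and $M^*\in\mathcal M$, the Gibbs learner, with the tests given below, satisfies
$$\mathcal C_K\le CK^{\max\{1/2,\,1-1/p\}}\log^2K\quad\text{under (N)},$$
$$\mathcal C_K\le CK^{\max\{1/2,\,1-2/p\}}\log^2K\quad\text{under (I)}.$$

*Proof.* We may assume $K\ge16$, so that $1/K\le\delta/4$ in (P3). The value $V$ is bounded because the coefficients are bounded and the reward has quadratic growth.

Under (N), use the test of Lemma 4. Property (P1) follows directly from its definition. Since the tests are Lipschitz, $\delta$-independent points are $\delta/C$-separated. Hence $N(\delta)\le C\delta^{-p}$, and Proposition 1 applies with $s=\max\{2,p\}$.

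Under (I), use $Z(\theta)=\|\zeta_\cdot(\theta)\|_{L^2[0,1]}$, where
$$\zeta_t(\theta)=\min_{c\in\mathbb R}\Big\{|\Sigma_\theta(t,X_t,u_t)-c\,a_t^{1/2}|+(\overline\sigma_\theta^{-1}-c)^++(c-\underline\sigma_\theta^{-1})^+\Big\}.$$
If $\gamma_t=c_tI$, the choice $c=1/c_t$ shows that $\zeta_t(\theta^*)=0$. The test is bounded and Lipschitz, so (P1) holds.

For (P2), let $A,A'$ be $d\times\ell$ matrices, and put $S=(AA^\top)^{1/2}$ and $S'=(A'A'^\top)^{1/2}$. The matrices $A'^\top A$ and $S'S$ have the same nonzero singular values. Writing $\|\cdot\|_*$ for the trace norm, we obtain
$$\min_O|AO-A'|^2=|S|^2+|S'|^2-2\|S'S\|_*\le|S-S'|^2.$$
Let $c'$ be the projection of the minimizing $c$ onto $[\overline\sigma_\theta^{-1},\underline\sigma_\theta^{-1}]$. Taking $\gamma=I/c'$ gives
$$\Delta_t\le|\Sigma_\theta/c'-a_t^{1/2}|\le L\big(|\Sigma_\theta-ca_t^{1/2}|+|c-c'|\,|a_t^{1/2}|\big)\le C\zeta_t.$$
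So (P2) follows from Lemma 4.

For (P3), note that partial minimization preserves convexity, and so does taking the $L^2$ norm of a nonnegative convex function. Hence $Z$ is a convex, uniformly Lipschitz function of
$$\big(\Sigma_\theta(\cdot,X_\cdot,u_\cdot),\ \overline\sigma_\theta^{-1},\ \underline\sigma_\theta^{-1}\big)\in L^2\times\mathbb R^2.$$
The subgradient inequality and Taylor's formula in $\theta$ give (7) with $F_i=Z_i$ and $x_i=\theta_i$. Independence gives (8). Thus $N(\delta)\le C\delta^{-p/2}$, and Proposition 1 applies with $s=\max\{2,p/2\}$. ∎

## IV. The Linear-Quadratic Case

Write $\overline a_\theta(\xi)=\overline\sigma_\theta^2\,\sigma_\theta(\xi)\sigma_\theta(\xi)^\top$, and use the test
$$Z(\theta)=\operatorname*{ess\,sup}_{0\le t\le1}\frac{\lambda_{\max}\big(a_t-\overline a_\theta(\xi_t)\big)^+}{|\xi_t|^2}. \tag{9}$$
Here $\pi(M,\varepsilon)$ will not depend on $\varepsilon$. The learner draws a model and plays its Riccati feedback, and (3) is needed only in the analysis.

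**Theorem 2.** Assume (LQ), and put $p'=\min\{p,\,2d+m+1\}$. For all $K\ge2$ and $M^*\in\mathcal M$, the Gibbs learner satisfies
$$\mathcal C_K\le CK^{\max\{1/2,\,1-2/p'\}}\log^2K.$$
If there is no ambiguity, that is, $\Gamma_\theta=\{\overline\sigma_\theta I\}$ for all $\theta$, then replacing $\lambda_{\max}(\cdot)^+$ in (9) by the operator norm gives $\mathcal C_K\le C\sqrt K\log^2K$.

*Proof.* Fix $M$, and consider the classical LQ problem with $\gamma\equiv\overline\sigma_\theta I$. By [25, Ch. 6], its HJB equation has a classical solution $v(t,x)$, quadratic in $x$, which is the value function. The optimal feedback $\pi_M$ is affine. In particular, $V(M)\le v(0,x_0)$.

Put $P(t)=-D^2v$. Comparison with the zero control in the homogeneous problem gives $0\preceq P\preceq CI$. The other coefficients of $v$ solve linear differential equations with bounded data. So the coefficients of $v$ and $\pi_M$ are bounded uniformly in $M$.

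Run $\pi_M$ in any true model and scenario. Then $E\sup_t|\xi_t|^4\le C$. Itô's formula and the HJB equation give
$$v(0,x_0)-E[R]=E\int_0^1\Big(Dv\cdot\Phi(\beta-\beta^*)+\tfrac12\operatorname{tr}\big[P(a_t-\overline a_\theta(\xi_t))\big]\Big)dt.$$
Since $P\succeq0$ and $|Dv|\le C|\xi|$, the right side is at most
$$C\,E\Big[\sup_t|\xi_t|^2\,\big(D(\beta)+Z(\theta)\big)\Big].$$
Young's inequality now gives (P2).

Because $a_t\preceq\overline a_{\theta^*}(\xi_t)$, the test vanishes at $\theta^*$. Taking $M^*=M$ above shows that $V(M)=v(0,x_0)$, which is bounded. The tests are bounded and Lipschitz, so (P1) holds.

We bound $N(\delta)$ in two ways, again taking $K\ge16$. For $\chi=(\xi,e)\in\mathbb R^{2d+m+1}$, put $f_\theta(\chi)=e^\top\overline a_\theta(\xi)e$.

First, (9) is an essential supremum of functions with uniformly bounded second $\theta$-derivatives. Hence $Z+C|\theta|^2$ is convex, and Lemma 3 gives $N(\delta)\le C\delta^{-p/2}$.

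Second, let $\theta_1,\dots,\theta_n$ be $\delta$-independent. For each $i$, choose a time at which the ratio defining $Z_i$ is at least $3\delta/4$ at $\theta_i$ and at most $1/K$ at every other $\theta_j$. Let $\chi_i$ consist of $\xi_t/|\xi_t|$ and a unit top eigenvector for $\theta_i$. Then
$$f_{\theta_j}(\chi_i)-f_{\theta_i}(\chi_i)\ge\delta/2\qquad(j\ne i).$$
Adding the inequality with $i,j$ exchanged gives (8) for $F_i=-f_{\theta_i}$ and $x_i=\chi_i$. These functions are polynomials with bounded coefficients, so (7) also holds. Thus $N(\delta)\le C\delta^{-(2d+m+1)/2}$. Proposition 1 with $s=\max\{2,p'/2\}$ proves the first claim.

Without ambiguity, the two-sided test still satisfies (P1) and (P2). Independence now gives functions $F_i(\theta)=\alpha_i-f_\theta(\chi_i)$, with constants $\alpha_i$, such that
$$|F_i(\theta_i)|\ge\delta/2,\qquad|F_i(\theta_j)|\le1/K\quad(j\ne i).$$
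These functions lie in a linear space of some fixed dimension $n_0$, spanned by $1$ and the coefficients of $\overline a_\theta$. For $n_0+1$ points, the matrix $(F_i(\theta_j))$ would therefore be singular. It would also be strictly diagonally dominant when $\delta\ge K^{-1/2}$ and $K>4n_0^2$, which is impossible. Hence $N(\delta)\le n_0$. Since the tests are bounded, (P3) holds with $s=2$. ∎

## V. Exploration Cost and Its Impact

### A. Lower Bounds Caused by Ambiguity

**Theorem 3.** Fix $0<\underline\sigma<\overline\sigma$. There is $c_*>0$, depending only on $\overline\sigma/\underline\sigma$, such that for every $p\ge1$ the following families exist. Each has known drift, a known ambiguity set with these bounds, and $p$ unknown parameters. The inequalities hold for all $K\ge1$.

(a) An (LQ) family with interval ambiguity, $d=p+2$ and $m=p+1$, and also an (I) family, for which
$$\mathcal C_K^*\ge c_*K(K+1)^{-2/p}.$$

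(b) An (N) family with componentwise ambiguity, for which
$$\mathcal C_K^*\ge c_*K(K+1)^{-1/p}.$$

(c) An (LQ) family with interval ambiguity, scalar state and uniformly nondegenerate noise, on which every learner that changes its action only at the times $j/n$ has worst-case regret at least $c_*K(Kn+1)^{-2/p}$.

In each family, nature conceals the parameter until the agent hits a small target. We first isolate the counting argument.

**Lemma 5.** Fix a learner, and divide the interaction into $T$ rounds. Suppose that $T+1$ runs and one reference run are defined on a common probability space. Suppose also that there are $T+1$ targets, no two of which can be hit simultaneously, with the following properties.

(i) Run $i$ agrees with the reference run up to and including the first time the latter hits target $i$.

(ii) The regret of run $i$ is at least $E\sum_{k\le T}\Lambda_k^i$. Here $\Lambda_k^i$ is at least $\kappa$ times the number of other targets hit in round $k$, and $\Lambda_k^i\ge\kappa$ if target $i$ is missed in that round.

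Then some run has regret at least $\kappa T/2$.

*Proof.* Rank the targets by their first hitting times in the reference run, placing those never hit last. Suppose target $i$ has rank $j$. If it is hit, run $i$ hits the $j-1$ earlier targets. If it is never hit, run $i$ misses it in all $T\ge j-1$ rounds. In both cases $\sum_k\Lambda_k^i\ge\kappa(j-1)$. Average over $i$ and take expectations. ∎

*Proof of Theorem 3.* By rescaling the volatility coefficient, assume $\overline\sigma=1$. For every $T$, the unit ball of $\mathbb R^p$ contains points $\theta_1,\dots,\theta_{T+1}$ at mutual distance at least $(T+1)^{-1/p}$. Indeed, a maximal separated set is a cover, and we compare volumes. Take $T=K$ in (a) and (b), and $T=Kn$ in (c).

**(a)** *The family.* Put
$$c=\min\{1,(\underline\sigma^{-2}-1)/6\},\qquad\omega(\theta)=\tfrac13\big(\theta,\sqrt{9-|\theta|^2}\big),$$
so that $|\omega|=1$. The state $(y,z)\in\mathbb R\times\mathbb R^{p+1}$ starts at zero. With $B=(B^0,B')$, let
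$$dz=u\,dt,\qquad dy=dB^0+c\,(z-\omega(\theta))\cdot dB',\qquad R=-y_1^2-c^2\int_0^1|u_t|^2dt. \tag{10}$$

Let $\varrho(t)=1-\cosh(1-t)/\cosh1$. This function is increasing and satisfies
$$\varrho(0)=0,\qquad\dot\varrho(1)=0,\qquad\ddot\varrho=\varrho-1,\qquad\varrho(1/2)>1/4.$$
Also $\int_0^1(\dot\varrho^2+(\varrho-1)^2)\,dt=\tanh1$. The control $u=\dot\varrho\,\omega$ therefore shows that
$$V\ge-1-c^2\tanh1. \tag{11}$$

*The scenarios.* Put $\omega_i=\omega(\theta_i)$, $\delta=(T+1)^{-2/p}/81$ and $\hat z=z/|z|$. Then $|\omega_i-\omega_j|\ge3\sqrt\delta$ for $i\ne j$. Define the disjoint closed targets
$$E_i=\{z:|z|\ge\tfrac1{16},\ |\hat z-\omega_i|\le\sqrt\delta\}$$
and the functions
$$A_0(z)=(|z|-1)^2+\delta\big(|z|-\tfrac1{16}\big)^+,\qquad A_i(z)=\min\{A_0(z),|z-\omega_i|^2\}.$$
We have the identity $|z-\omega_i|^2=(|z|-1)^2+|z|\,|\hat z-\omega_i|^2$. It shows that $A_i\ge(|z|-1)^2$ everywhere and that $A_i=A_0$ outside $E_i$. It also gives
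$$1\le\frac{1+c^2|z-\omega_i|^2}{1+c^2A_i(z)}\le1+\frac{4c^2|z|}{1+c^2(|z|-1)^2}\le1+4c^2+2c\le\underline\sigma^{-2}.$$
In model $i$, nature may therefore use the state-dependent volatility
$$\gamma_t=\Big(\frac{1+c^2A_i(z_t)}{1+c^2|z_t-\omega_i|^2}\Big)^{1/2}I.$$
Then $dy=\sqrt{1+c^2A_i(z)}\,d\widetilde W$ for a scalar Brownian motion $\widetilde W$.

Realize all runs with the same $\widetilde W$ and the same draws of the learner, using $A_0$ for the reference run. The coefficients are locally Lipschitz with linear growth, so pathwise uniqueness gives Lemma 5(i).

*The cost of searching.* By (11), the regret of an episode of run $i$ is at least $c^2E[\Lambda]$, where
$$\Lambda=\int_0^1\big(|\dot z|^2+A_i(z)\big)dt-\tanh1.$$
Put $e=|z|-\varrho$. Polar coordinates and integration by parts yield
$$\Lambda\ge\int_0^1\dot e^2dt+\int_{\{z\ne0\}}|z|^2\Big|\frac{d\hat z}{dt}\Big|^2dt+\int_0^1\big(A_i(z)-(|z|-1)^2\big)dt. \tag{12}$$

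Suppose the episode hits $n_1$ distinct targets. Between two consecutive first hitting times, $\hat z$ changes by at least $\sqrt\delta$. If $|z|\ge1/32$ throughout that interval, it contributes at least $2^{-10}\delta$ to the second integral, by the Cauchy–Schwarz inequality. Otherwise $|z|$ falls by at least $1/32$. Since $\varrho$ is increasing, $e$ falls by at least as much, and the interval contributes at least $2^{-10}$ to the first integral. Thus $\Lambda\ge2^{-10}\delta(n_1-1)$.

Suppose the episode misses $E_i$. If $\sup|e|\ge1/8$, the first integral is at least $1/64$. Otherwise $|z|\ge1/8$ on $[1/2,1]$, and the third integral is at least $\delta/32$.

Since $n_1\le2\max\{n_1-1,1\}$, Lemma 5(ii) holds with $\kappa=2^{-11}c^2\delta$. This proves the LQ claim.

For the (I) family, restrict $u$ to the unit ball, and replace $z$ in the volatility by its projection onto that ball. The projection has no effect on trajectories. The only nonzero entry of $\Sigma_\theta$ is then smooth in $\theta$. Since $|\dot\varrho|<1$, approximation by step functions preserves (11). The rest of the proof is unchanged.

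**(b)** The state $(y,z)\in\mathbb R^2\times\mathbb R^p$ starts at zero, and $U$ is the unit ball. On $[0,1/2)$ let $dz=2u\,dt$ and $dy=0$. On $[1/2,1]$ let $dz=0$ and, with $w=z-\theta$,
$$dy=\sum_{j=1}^p\left[\binom{1}{w_j}dB^j+\binom{1}{-w_j}dB^{p+j}\right]+\binom{0}{\sqrt{20-2|w|^2}}dB^{2p+1}.$$
The reward is $R=-y_1^{(1)}y_1^{(2)}$. After projecting $z$ onto the unit ball in the coefficients, (N) holds. The action $u\equiv\theta$ makes the covariation of the two components of $y$ vanish in every scenario. Hence $V\ge0$.

Put $\delta=\frac12(K+1)^{-1/p}$, $v_0=(1+\underline\sigma^2)/2$ and $\tau=(1-\underline\sigma^2)/2$. Let
$$e=\frac{\delta w}{\max\{|w|^2,\delta^2\}},$$
so that $|e|\le1$. Nature gives $B^j$, $B^{p+j}$ and $B^{2p+1}$ the variance rates $v_0+\tau e_j$, $v_0-\tau e_j$ and $v_0$. The covariance rate of $y$ then has entries
$$a_{11}=2pv_0,\qquad a_{22}=20v_0,\qquad a_{12}=2\tau\delta\min\{1,|w|^2/\delta^2\}.$$

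Say that target $i$ is hit, at time $1/2$, if $|z_{1/2}-\theta_i|<\delta$. At most one target is hit per episode. If run $i$ misses target $i$, the matrix $a$ is a constant that does not depend on $i$. Use this constant for the reference run, and realize all runs as $dy=a^{1/2}d\widetilde W$ with common noise and draws.

The regret of an episode is at least $E[a_{12}]/2$. The quantity $a_{12}/2$ is nonnegative and equals $\tau\delta$ on a miss. Lemma 5 applies with $\kappa=\tau\delta$.

**(c)** Use the notation of (a), with $T=Kn$, and let
$$dX=dB^0+c\,(u-\omega(\theta))\cdot dB',\qquad X_0=0,\qquad R=-X_1^2-c^2\int_0^1|u_t|^2dt.$$
The constant action $\omega/2$ gives $V\ge-1-c^2/2$. Use the scenarios and targets of (a), with $u$ in place of $z$. The regret is then at least the expected time integral of
$$c^2\Big[2\big(|u|-\tfrac12\big)^2+A_i(u)-(|u|-1)^2\Big].$$
This expression is nonnegative. For $u\notin E_i$ it is at least $c^2\delta/8$, as one sees by treating $|u|\le1/4$ and $|u|>1/4$ separately. Apply Lemma 5 to the $Kn$ holding intervals, with $\kappa=c^2\delta/(8n)$. ∎

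### B. The Minimax Exponents

The remaining exponent $1/2$ is the usual cost of an unknown drift. We include the standard two-point argument.

**Proposition 2.** For any $0<\underline\sigma\le\overline\sigma$, each of (N), (I) and (LQ) contains a family with known volatility coefficient and $\mathcal C_K^*\ge\sqrt K/40$.

*Proof.* Rescale so that $\overline\sigma=1$. Take $dX=\beta u\,dt+dB$, $X_0=0$ and $R=2X_1-\int_0^1u^2dt$, with $|\beta|\le1$ and $U=[-1,1]$ or $\mathbb R$. Then $V=\beta^2$.

Let $\gamma\equiv1$ and $\beta=\pm\delta$, where $\delta=K^{-1/4}/4$. Concatenating the episodes, the two regrets are $\mathcal C_\pm=E_\pm\int_0^K(u_t\mp\delta)^2dt$.

If $\mathcal C_+\le K\delta^2$, Girsanov's theorem bounds the relative entropy of $P_+$ with respect to $P_-$ by
$$2\delta^2E_+\int_0^Ku_t^2dt\le8K\delta^4=\tfrac1{32}.$$
Pinsker's inequality then gives $P_+(u_t\le0)+P_-(u_t>0)\ge7/8$, so $\mathcal C_++\mathcal C_-\ge7K\delta^2/8$. In either case $\max\mathcal C_\pm\ge7\sqrt K/256$. ∎

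Theorems 1–3 and Proposition 2 together give the following.

**Corollary 1.** For each $p\ge1$, the smallest $\alpha$ such that every $p$-parameter family in the class has $\mathcal C_K^*=O(K^\alpha\log^2K)$ is:

| Class | Exponent $\alpha$ |
|---|---|
| (LQ) without ambiguity | $1/2$ |
| (LQ) | $\max\{1/2,\ 1-2/p\}$ |
| (I) | $\max\{1/2,\ 1-2/p\}$ |
| (N) | $\max\{1/2,\ 1-1/p\}$ |

**Remark 1.** The constant $c_*$ does not depend on $p$. On the family (10), every learner therefore has worst-case average regret at least $c_*/4$ whenever $K<2^p$. Without ambiguity the same family has bounded regret. Indeed, the quadratic variation then reveals $z_t\cdot\omega$, so one episode in which $z_t$ spans $\mathbb R^{p+1}$ identifies the model.

**Remark 2.** Consider all LQ systems with $d\ge3$ states, $d-1$ inputs, $d$ noises and the reward in (10), with a coefficient bound large enough to include (10). Under any fixed nontrivial interval ambiguity, Theorems 2 and 3 place the minimax exponent between $1-2/(d-2)$ and $1-2/(3d)$.

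## VI. Conclusion

In the classes studied here, an agent can earn the robust value without identifying the model, and entropy regularization over unrefuted models does so with the optimal worst-case exponent. The cost of learning depends strongly on ambiguity. An arbitrarily narrow volatility interval can turn an LQ problem that is solved in one episode into one that needs exponentially many.

Our results concern episodes of finite length, and we make no claim of computational efficiency. The family in Theorem 3(a) has noiseless coordinates, while Theorem 3(c) limits how often the action changes. Whether uniformly nondegenerate noise together with arbitrarily fast action changes lowers the exponent remains open.

## Appendix A: Proof of Lemma 1

By (P1), $Z_k(\theta^\circ)\le CK^{-2}\le1/K$ for large $K$. So $M^\circ$ passes every volatility test.

Let $G_k$ be the sum of $\int_0^1\varphi_t^\top\varphi_t\,dt$ over the first $k$ episodes, and put $Q_k(\beta)=(\beta-\beta^*)^\top G_k(\beta-\beta^*)$. By (1),
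$$J_k(\beta)-J_k(\beta^*)=Q_k(\beta)-2I_k(\beta),$$
where $I(\beta)$ is a continuous martingale with $\langle I(\beta)\rangle_k\le c_1Q_k(\beta)$.

Apply the maximal inequality to $\exp(\alpha I-\alpha^2\langle I\rangle/2)$ with $\alpha=\pm1/(2c_1)$, and take a union bound over $\mathcal N$. With probability at least $1-K^{-2}$, for all $k$ and all net points,
$$\tfrac12Q_k(\beta)-b\le J_k(\beta)-J_k(\beta^*)\le\tfrac32Q_k(\beta)+b.$$
We work on this event.

Since $Q_k(\beta^\circ)\le CK^{-3}$, we have
$$J_k(\beta^\circ)\le J_k(\beta^*)+2b\le\min_{\mathcal N}J_k+3b.$$
Thus $M^\circ$ is never discarded. Every model in $S_{k+1}$ has $J_k(\beta)\le J_k(\beta^*)+5b$, and hence $Q_k(\beta)\le12b$.

Put $x=\beta_k-\beta^*$. Since $M_k\in S_k$ and $\varphi$ is bounded, $x^\top(I+G_k)x\le12b+C$. Therefore
$$D_k^2=x^\top(G_k-G_{k-1})x\le(12b+C)\operatorname{tr}\big[(I+G_k)^{-1}(G_k-G_{k-1})\big].$$
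By concavity of $\log\det$, the trace is at most $\log\det(I+G_k)-\log\det(I+G_{k-1})$. These differences sum to at most $C\log K$, and $b\le C\log K$. ∎

## Appendix B: Proof of Lemma 4

Fix $M=(\beta,\theta)$ and $\varepsilon>0$.

*Step 1: dynamic programming in model $M$.* On the grid $t_j=j/n$, define $v_n=g$ and
$$Q_j(y,u)=\inf E\Big[\int_{t_j}^{t_{j+1}}r(t,Y_t,u)\,dt+v_{j+1}(Y_{t_{j+1}})\Big],\qquad v_j(y)=\sup_{u\in U}Q_j(y,u). \tag{13}$$
Here $Y$ solves (1) in model $M$, starting from $(t_j,y)$ with constant action $u$. The infimum is over all scenarios.

By backward induction and the standard $L^2$ stability estimate for stochastic differential equations, the expectation in (13) satisfies the same type of Lipschitz bound in $(y,u)$ as the reward in (N). Its constant may depend on $n$, but not on the scenario. In particular, $v_j$ is continuous and has quadratic growth.

For any $\varepsilon'>0$, we can therefore partition $\mathbb R^d\times U$ into countably many Borel sets, on each of which a single scenario is $\varepsilon'$-minimizing. On a product space carrying independent copies of these scenarios, let nature use at time $t_j$ the copy assigned to the current state and action. Every policy on this grid then earns at most $v_0(x_0)+n\varepsilon'$. By the definition of $V(M)$, we can fix $n$ such that
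$$v_0(x_0)\ge V(M)-\varepsilon. \tag{14}$$

*Step 2: the policy.* With a constant $\kappa\ge1$ to be chosen, put
$$H(y,x)=\frac{|y-x|^2}{\varepsilon}+\varepsilon(1+|x|^4+|y|^4),\qquad\psi(t,y,x)=\kappa e^{\kappa(1-t)}H(y,x),$$
$$w_j(x)=\sup_y\{v_j(y)-\psi(t_j,y,x)\}.$$
The functions $w_j$ are Borel, bounded above, and bounded below by a polynomial.

Fix a dense sequence in $\mathbb R^d$. At time $t_j$, the policy selects the first $y$ in this sequence with
$$v_j(y)-\psi(t_j,y,X_{t_j})\ge w_j(X_{t_j})-\varepsilon/n.$$
It then holds a preassigned action $u=u_j(y)$ with $Q_j(y,u)\ge v_j(y)-\varepsilon/n$. This defines a measurable policy.

*Step 3: coupling.* Run this policy in any true model and scenario, and condition on one selected value $y$ of positive probability. Take $s_t=\sigma_{\theta^*}(t,X_t,u)\gamma_t$. By measurable selection, there are progressively measurable minimizers $(\hat\gamma_t,O_t)$ in the definition of $\Delta_t(\theta)$. On $[t_j,t_{j+1}]$, solve
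$$dY_t=\Phi(t,Y_t,u)\beta\,dt+\sigma_\theta(t,Y_t,u)\hat\gamma_tO_t\,dW_t,\qquad Y_{t_j}=y.$$
By Lévy's theorem, $\int O_t\,dW_t$ is a Brownian motion. So $Y$ is one of the processes allowed in (13).

Write $e_t=|\Phi(t,X_t,u)(\beta-\beta^*)|^2+\Delta_t(\theta)^2$. By Itô's formula and (N), the drift of $H(Y_t,X_t)$ is at most $CH+2e_t/\varepsilon$. Young's inequality gives
$$|r(t,y',u)-r(t,x,u)|+|g(y')-g(x)|\le CH(y',x)$$
for all $x,y'$. These constants do not depend on $n$ or $\varepsilon$. Choosing $\kappa\ge C+1$, we obtain $w_n\le g$ and
$$E\Big[\psi(t_{j+1},Y_{t_{j+1}},X_{t_{j+1}})-\psi(t_j,y,X_{t_j})+\int_{t_j}^{t_{j+1}}\big(r(t,Y_t,u)-r(t,X_t,u)\big)dt\Big]\le\frac C\varepsilon E\int_{t_j}^{t_{j+1}}e_t\,dt. \tag{15}$$
The stochastic integrals have zero mean because the coefficients are bounded and the states have moments of all orders.

*Step 4: summation.* By (13) and the choice of $u$,
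$$v_j(y)-\frac\varepsilon n\le E\Big[\int_{t_j}^{t_{j+1}}r(t,Y_t,u)\,dt+v_{j+1}(Y_{t_{j+1}})\Big].$$
By definition, $v_{j+1}(y')\le w_{j+1}(x)+\psi(t_{j+1},y',x)$ for all $x,y'$. Combine these two facts with (15) and the choice of $y$, and remove the conditioning. This gives
$$E[w_j(X_{t_j})]\le E\Big[w_{j+1}(X_{t_{j+1}})+\int_{t_j}^{t_{j+1}}\Big(r(t,X_t,u_t)+\frac C\varepsilon e_t\Big)dt\Big]+\frac{2\varepsilon}n.$$
Summing over $j$ and using $w_n\le g$,
$$w_0(x_0)\le E[R]+\frac C\varepsilon E\big[D(\beta)^2+Z(\theta)^2\big]+2\varepsilon.$$
Finally, (14) gives $w_0(x_0)\ge v_0(x_0)-\psi(0,x_0,x_0)\ge V(M)-C\varepsilon$. This proves (2). ∎
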